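# Short Convergence Proofs for Regular Splittings of Symmetric Strictly Copositive Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayashi, Yamaguchi, Yamashita and Fukushima studied a matrix splitting method for the affine Second-Order Cone Complementarity Problem (SOCCP). Their main theorem assumes that the matrix is symmetric and strictly copositive on the cone, and that the splitting is regular and has solvable subproblems. It states that the iterates from any starting point in the cone are bounded and accumulate only at solutions. We derive both conclusions, under the same hypotheses, from a single sum-of-squares estimate built on the classical descent inequality. We then reprove their theorem that, for a symmetric positive definite matrix and suitable parameters, their block successive overrelaxation (SOR) splitting satisfies these hypotheses. One reflection identity replaces all the Schur complement computations. It also shows that, if some cone has dimension at least two, their parameter range is the largest that gives regularity for every such matrix.

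**Keywords:** Second-order cone complementarity problem; Regular splitting; Strict copositivity; Block SOR method

## 1 Introduction

Write $\mathcal K^l=\{(x_1,x_2)\in\Re\times\Re^{l-1}\mid \|x_2\|\le x_1\}$ for the *second-order cone* of dimension $l$, with $\mathcal K^1=[0,\infty)$, and fix a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n$. Given a symmetric $M\in\Re^{n\times n}$ and $q\in\Re^n$, we consider the problem SOCCP$(q,M,\mathcal K)$:

$$
\text{Find } z\in\Re^n \text{ such that }\quad z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}
$$

When every $n_i$ equals one, this is the symmetric linear complementarity problem (LCP).

A splitting method writes $M=B+C$ and solves a sequence of problems with the simpler matrix $B$. For the symmetric LCP, its analysis by means of a decreasing quadratic function is classical [1, 4, 5]. Hayashi, Yamaguchi, Yamashita and Fukushima [2] carried this analysis over to (1.1) and designed a block SOR splitting with tractable subproblems. Zhang and Yang [8] later proved linear convergence for positive definite $M$ and proposed another block SOR scheme. Yuan, Zheng and Ghanem [7] analyzed an SOR splitting for the sum of a convex quadratic and a separable function.

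The shortest earlier proof that we know of the main theorem of [2], its Theorem 2.2, is the one given there, which follows the LCP pattern of [1]. It has three stages:

1. A merit function is shown to decrease.
2. At an accumulation point, convergence of the merit values is extended from a subsequence to the whole sequence. This forces the steps to vanish, and a limit is taken along two interlaced subsequences.
3. A separate estimate bounds the iterates.

The application to block SOR, [2, Theorem 3.1], then takes three lemmas on Schur complements, an existence theorem for variational inequalities, and a recursion over the blocks.

In this paper, we give shorter proofs of both theorems at full strength. For the first, one inequality, (2.4), bounds the iterates and the sum of the squared steps together, and a single passage to the limit completes the proof. The gain here is one of economy, since the underlying descent inequality is the classical one. For the second, we use a different argument: each diagonal block of the symmetric part of $B-C$ is a combination of the corresponding block of $M$ and its mirror image. The parameter conditions of [2] say precisely that the two coefficients are nonnegative and not both zero. No result of [2] is used in our proofs.

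Section 2 treats general regular splittings, Section 3 treats the block SOR splitting, and Section 4 contains closing remarks.

## 2 Splitting algorithm and its convergence

In this section, we recall the algorithm and the terminology of [2] and prove the main theorem. Throughout, a matrix $G$, symmetric or not, is called positive definite if $d^TGd>0$ for all $d\ne0$.

The set $\mathcal K$ is a closed convex cone, and it is self-dual:

$$
w\in\mathcal K\iff u^Tw\ge0\ \text{ for all } u\in\mathcal K. \tag{2.1}
$$

It suffices to check this on one factor. The forward implication is the Cauchy–Schwarz inequality, and the converse follows by taking $u=(1,0)$ and $u=(\|w_2\|,-w_2)$.

**Algorithm 2.1**

**Step 1.** *Fix a splitting $M=B+C$ and a point $z^0\in\mathcal K$. Put $k:=1$.*

**Step 2.** *Take any $z^k$ satisfying*

$$
z^k\in\mathcal K,\qquad w^k:=Bz^k+Cz^{k-1}+q\in\mathcal K,\qquad (z^k)^Tw^k=0. \tag{2.2}
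$$

**Step 3.** *Stop if $z^k=z^{k-1}$. If not, increase $k$ by one and repeat Step 2.*

If the algorithm stops, its last point solves (1.1). We then repeat that point indefinitely, so that (2.2) holds for every $k\ge1$.

**Definition 2.1** *The splitting $(B,C)$ is regular if $B-C$ is positive definite. It is a $\mathcal K$-Q-splitting if SOCCP$(r,B,\mathcal K)$ is solvable for every $r\in\Re^n$. The matrix $M$ is strictly $\mathcal K$-copositive if $z^TMz>0$ for every nonzero $z\in\mathcal K$.*

The $\mathcal K$-Q property serves only to make Step 2 executable. The following is the main theorem, [2, Theorem 2.2].

**Theorem 2.1** *Let $M$ be symmetric and strictly $\mathcal K$-copositive, and let $(B,C)$ be a regular $\mathcal K$-Q-splitting of $M$. For any $q\in\Re^n$ and $z^0\in\mathcal K$, every sequence $\{z^k\}$ produced by Algorithm 2.1 is bounded, and each of its accumulation points solves (1.1).*

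**Proof.** By compactness of the unit sphere, there is $c>0$ such that $z^TMz\ge c\|z\|^2$ on $\mathcal K$ and $d^T(B-C)d\ge c\|d\|^2$ on $\Re^n$. Put $f(z):=z^TMz+2q^Tz$ and $d^j:=z^j-z^{j-1}$. Take the inner product of $d^j$ with

$$
M(z^j+z^{j-1})+2q+(B-C)d^j=2w^j .
$$

The symmetry of $M$, (2.2) and (2.1) give

$$
f(z^j)-f(z^{j-1})+(d^j)^T(B-C)d^j=-2(z^{j-1})^Tw^j\le0. \tag{2.3}
$$

Summing over $j\le k$ and using $f(z^k)\ge c\|z^k+q/c\|^2-\|q\|^2/c$, we obtain

$$
\Big\|z^k+\frac qc\Big\|^2+\sum_{j=1}^k\|d^j\|^2\ \le\ \frac{f(z^0)}c+\frac{\|q\|^2}{c^2}\qquad\text{for all }k. \tag{2.4}
$$

Hence $\{z^k\}$ is bounded and $d^k\to0$. If $z^k\to\bar z$ along a subsequence, then $w^k=Mz^k+q-Cd^k\to M\bar z+q$ along the same subsequence. Since $\mathcal K$ is closed, (2.2) becomes (1.1) for $\bar z$ in the limit. ∎

Inequality (2.3) is the descent inequality of [1] and [2, Lemma 2.1]. Our one-line derivation uses the midpoint chain rule for quadratic functions, which is familiar from discrete gradient methods; see [6] for their relation to SOR. Summing a descent inequality and identifying $Cd^k$ as the residual are also known devices, used for instance in [7, Lemma 1 and Theorem 1].

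The same proof yields [2, Theorem 2.1], which drops copositivity and asserts only that accumulation points are solutions. Indeed, regularity and (2.3) give $c\sum_{j\le k}\|d^j\|^2\le f(z^0)-f(z^k)$ for some $c>0$. The right-hand side is bounded along any convergent subsequence, so $d^k\to0$, and the last two sentences of the proof apply.

## 3 Block SOR splitting

We now verify the hypotheses of Theorem 2.1 for the splitting proposed in [2]. Partition $M$ into blocks $M_{ij}\in\Re^{n_i\times n_j}$, and fix $\omega>0$ and $\gamma\ge0$. The matrix $B$ has blocks $B_{ij}=M_{ij}$ for $i>j$ and $B_{ij}=0$ for $i<j$. Its diagonal blocks, and the matrix $C$, are defined by

$$
M_{ii}=\begin{pmatrix}a_i&b_i^T\\ b_i&A_i\end{pmatrix},\qquad
B_{ii}=\begin{pmatrix}\omega^{-1}a_i&0^T\\ \gamma b_i&\omega^{-1}A_i\end{pmatrix},\qquad C=M-B, \tag{3.1}
$$

where $a_i$ is a scalar. If $n_i=1$, then $b_i$ and $A_i$ are absent.

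We need one standard fact. For completeness we include its classical proof by contraction, as in Lions and Stampacchia [3].

**Lemma 3.1** *If $G\in\Re^{n\times n}$ is positive definite, then SOCCP$(r,G,\mathcal K)$ has exactly one solution for each $r\in\Re^n$.*

**Proof.** Choose $\mu>0$ with $d^TGd\ge\mu\|d\|^2$ for all $d$, and put $t:=\mu/\|G\|^2$. Then $\|d-tGd\|^2\le(1-t\mu)\|d\|^2$. The projection $P$ onto $\mathcal K$ is nonexpansive, so the map $z\mapsto P(z-t(Gz+r))$ is a contraction and has exactly one fixed point.

With $w:=Gz+r$, a point $z$ is fixed if and only if $z\in\mathcal K$ and $(u-z)^Tw\ge0$ for all $u\in\mathcal K$. Taking $u=0$ and $u=2z$ and using (2.1), we see that this is equivalent to $z\in\mathcal K$, $z^Tw=0$ and $w\in\mathcal K$. ∎

The next statement is [2, Theorem 3.1].

**Theorem 3.1** *Let $M$ be symmetric and positive definite, and suppose that one of the following holds:*

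(a) $\gamma>1$ *and* $0<\omega\le2/\gamma$;

(b) $\gamma=1$ *and* $0<\omega<2$;

(c) $0\le\gamma<1$ *and* $0<\omega\le2/(2-\gamma)$.

*Then (3.1) defines a regular $\mathcal K$-Q-splitting of $M$.*

**Proof.** Put

$$
\alpha:=\frac1\omega+\frac\gamma2-1,\qquad \beta:=\frac1\omega-\frac\gamma2 .
$$

Since $\alpha-\beta=\gamma-1$, conditions (a), (b) and (c) read $\alpha>\beta\ge0$, $\alpha=\beta>0$ and $\beta>\alpha\ge0$, respectively.

The symmetric part of $B-C$ is $B+B^T-M$, which is block diagonal. The reflection $J_i:=\operatorname{diag}(1,-1,\dots,-1)\in\Re^{n_i\times n_i}$ changes the sign of $b_i$ in $J_iM_{ii}J_i$ and leaves $a_i$ and $A_i$ unchanged. Thus the $i$th diagonal block of $B+B^T-M$ is

$$
\begin{pmatrix}(2\omega^{-1}-1)a_i&(\gamma-1)b_i^T\\ (\gamma-1)b_i&(2\omega^{-1}-1)A_i\end{pmatrix}
=\alpha M_{ii}+\beta J_iM_{ii}J_i . \tag{3.2}
$$

Both $M_{ii}$ and $J_iM_{ii}J_i$ are positive definite, and hence so is $B-C$. It follows that $2B=M+(B-C)$ is positive definite too, and Lemma 3.1 gives the $\mathcal K$-Q property. ∎

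The cancellation of the off-diagonal blocks is the usual one in SOR theory and appears in [2]. The observation $2B=M+(B-C)$ is familiar from the LCP literature, and conjugation by a sign matrix is a standard device for two-cyclic matrices. We have not seen (3.2) used for this splitting. It replaces Lemmas 3.1 and 3.3 of [2]. Obtaining positive definiteness of the whole matrix $B$ from regularity then makes Lemma 3.2 of [2] and the recursion over blocks unnecessary.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, for any $q\in\Re^n$ and $z^0\in\mathcal K$, Algorithm 2.1 with the splitting (3.1) converges to the unique solution of (1.1).*

**Proof.** A positive definite matrix is strictly $\mathcal K$-copositive, so Theorems 3.1 and 2.1 apply. By Lemma 3.1 with $G=M$, the bounded sequence $\{z^k\}$ has only one accumulation point. ∎

Identity (3.2) also shows that the parameter range cannot be enlarged.

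**Proposition 3.1** *Suppose that some $n_i\ge2$, and that $\omega>0$ and $\gamma\ge0$ satisfy none of* (a)–(c). *Then the splitting (3.1) fails to be regular for some symmetric positive definite $M$.*

**Proof.** By assumption, $\alpha<0$, or $\beta<0$, or $\alpha=\beta=0$. Let $M$ agree with the identity, except that the $(1,2)$ and $(2,1)$ entries of $M_{ii}$ equal $s\in(-1,1)$. This matrix is positive definite. Let $z$ have ones in the first two coordinates of block $i$ and zeros elsewhere. By (3.2),

$$
z^T(B-C)z=2\alpha(1+s)+2\beta(1-s).
$$

This is negative for $s$ near $1$ if $\alpha<0$, negative for $s$ near $-1$ if $\beta<0$, and zero if $\alpha=\beta=0$. ∎

## 4 Concluding remarks

We have obtained the main convergence theorem of [2] from the estimate (2.4), and the regularity of its block SOR splitting from the identity (3.2). The proof of Theorem 2.1 uses only that $\mathcal K$ is a closed self-dual cone, so it applies unchanged to the nonnegative orthant and to the cone of positive semidefinite matrices. As in [2], Theorem 2.1 makes no assertion about convergence of the whole sequence when $M$ is merely strictly $\mathcal K$-copositive. Proposition 3.1 concerns regularity only, and is consistent with the convergence often observed outside the range (a)–(c) in the experiments of [2].
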